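# Strongly Consistent Sieve Estimation in k-out-of-n Systems with Heterogeneous Components and Shared Frailty

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies extremum sieve estimation of component lifetime distributions in k-out-of-n systems from autopsy data. Komarova (2017) proved consistency for independent, absolutely continuous lifetimes, under an integrability condition and a known bound on the densities. Here almost sure consistency is proved for all independent continuous lifetimes with a common lower support point. Independence is then relaxed to an *unknown* shared frailty, without covariates. The frailty law ranges over a compact, possibly infinite-dimensional, class of laws with an exponential moment. If $3\le k\le n-1$ and the components differ in one of three explicit ways near the lower support point, the frailty law is estimated consistently. So are the marginals: over the whole range of the system's lifetime if $k\ge(n+1)/2$ or the lifetimes are independent, and otherwise until an explicit rank condition first fails. For $k=2$ and $k=n$ the frailty law is not identified in general.

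**Keywords:** k-out-of-n systems, autopsy data, shared frailty, Archimedean copula, sieve estimation

## 1 Introduction

This paper studies a system of $n$ components that works while at least $k$ of them work, $2\le k\le n$. When the system fails, one records the time and the set of failed components, but not their individual failure times. The case $k=n$ is the competing risks model, and $k=2$ describes an ascending auction.

Komarova (2017) estimates the component distributions by fitting the sub-distribution functions of these data by least squares over a sieve. Her Theorem 3.5 gives uniform consistency in probability. It assumes independence, absolute continuity, an integrability condition at a known common lower support point, and a known integrable envelope for the densities. Independence is restrictive, because components of one system usually share an environment.

The main result here, Theorem 3.3, contains that theorem and improves it in two ways.

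First, under independence it needs only continuity and a common lower support point, which may be unknown. Supports may be unbounded and convergence is almost sure. With a data-driven cap on the estimates, it is uniform over the whole range of the system's lifetime.

Second, all hazards may be multiplied by one unobserved random variable, the frailty, whose law is estimated along with the marginals. This holds for $3\le k\le n-1$, for a compact class of laws with an exponential moment, and under a heterogeneity condition (H). Weibull marginals with distinct shapes satisfy (H), for example. Thus redundancy can overcome the non-identifiability of dependence that is familiar from competing risks. The reason is that there are $\binom n{k-1}$ observable functions and $n$ marginals, and the first number exceeds the second exactly when $3\le k\le n-1$.

The result has limits. For dependent lifetimes with $k<(n+1)/2$, the marginals are recovered only until a rank condition first fails. Condition (H) is sufficient, and is not claimed to be necessary. No rate of convergence is claimed.

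Section 2 treats identification, Section 3 estimation, and Section 4 examples. All proofs are in the Appendix.

### Related literature

Under independence, Meilijson (1981) identifies non-atomic lifetimes by taking logarithms and inverting the incidence matrix of the fatal sets. Nowik (1990) and Antoine, Doss and Hollander (1993) study further coherent systems. Komarova (2013) proves uniqueness near the lower support point and then continues the solution; to my recollection she also treats auctions with a known Archimedean copula. I use Meilijson's inversion and Komarova's two-stage plan, and the criterion function is that of Komarova (2017). Still under independence, Doss, Huffer and Lawson (1997) give a Bayesian estimator. Cherapanamjeri, Daskalakis, Ilyas and Zampetakis (2022) give finite-sample bounds for $k=2$ when the densities are bounded above and below.

For competing risks, Tsiatis (1975) shows that dependence is not identified. Remedies include a known copula (Zheng and Klein, 1995) and covariates (Heckman and Honoré, 1989; Abbring and Van den Berg, 2003). Tedesco (2026) estimates a nonparametric Archimedean copula using an excluded covariate. In auctions, Luo and Xiao (2023) identify unobserved heterogeneity from several order statistics. Working near time zero under a moment condition on the frailty goes back to Elbers and Ridder (1982). Cross-differences that remove additive terms are a standard device, applied across covariate values by Akhmedov (2026); here they are taken across sets of failed components. I know of no earlier result that recovers both a nonparametric frailty law and nonparametric marginals from autopsy data alone.

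## 2 Identifiability

Put $r=n-k+1$, and let $\mathcal A$ be the collection of $r$-element subsets of $\{1,\dots,n\}$. The lifetimes are $X_1,\dots,X_n$. One observes their $r$-th smallest value $Z$ and the set $D=\{i:X_i\le Z\}$. For a vector $v$ write
$$v_{[A]}=\sum_{i\in A}v_i,\qquad v^A=\prod_{i\in A}v_i,\qquad |v|=\sum_i|v_i|.$$

Let $\mathcal F$ be the set of all $F=(F_1,\dots,F_n)$ with $F_i:\mathbb R\to[0,1]$ continuous and nondecreasing and $F_i(-\infty)=0$. Let $\mathcal M$ be a weakly compact set of probability laws on $(0,\infty)$ such that $W\sim\mu\in\mathcal M$ satisfies
$$EW^r=1,\qquad Ee^{cW}<\infty\ \text{ for some }c=c(\mu)>0.$$
The first requirement only fixes the scale of $W$. Examples are $\{\delta_1\}$, where $\delta_1$ is the point mass at 1, and
$$\mathcal M(a)=\{\mu: EW^r=1,\ E(e^{W/a}+W^{-1/a})\le a\},\qquad a\ge4 .$$
After rescaling, every gamma, inverse Gaussian or finitely supported law on $(0,\infty)$ lies in some $\mathcal M(a)$.

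The parameter is $\theta=(\mu,F)\in\Theta=\mathcal M\times\mathcal F$. Put $\psi(s)=Ee^{-sW}$ and $x_i=\psi^{-1}(1-F_i)\in[0,\infty]$. Given $W$, the lifetimes are independent and
$$P(X_i>t\mid W)=e^{-Wx_i(t)}.\tag{2.1}$$
Then $X_i$ has distribution function $F_i$, and the survival copula is Archimedean with generator $\psi$ (Oakes, 1989). Independence is the case $\mu=\delta_1$.

The following is assumed throughout.

**Condition (A).** *The data are generated by $\theta^*=(\mu^*,F^*)\in\Theta$ with $F_i^*(\infty)=1$. There is $t_0\in[-\infty,\infty)$ such that, for every $i$, $F_i^*(t)>0$ exactly when $t>t_0$.*

Let $T\le\infty$ be the upper support point of $Z$. The observable functions are $G_A^*(t)=P(Z\le t,D=A)$, $A\in\mathcal A$. Let $I(t)=\{i:F_i^*(t)<1\}$. On a compact interval where $I(t)=I$ is constant, conditioning on $W$ gives
$$dG_A^*=\sum_{i\in I}P_{Ai}(x^*)\,dx_i^*,\tag{2.2}$$
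where
$$P_{Ai}(x)=1\{i\in A\}\,E\Big[We^{-W(x_i+x_{[A^c]})}\prod_{l\in A\setminus i}(1-e^{-Wx_l})\Big].$$
Let $T^*$ be the infimum of the $t\in(t_0,T)$ at which the columns $i\in I(t)$ of the matrix $(P_{Ai}(x^*(t)))$ are linearly dependent. If there is no such $t$, let $T^*=T$.

**Lemma 2.1.** *Always $T^*>t_0$. If $2k\ge n+1$ or $\mu^*=\delta_1$, then $T^*=T$.*

The next condition is needed only when $\mu^*$ is unknown.

**Condition (H).** *After a continuous strictly increasing change of time, common to all components, that moves $t_0$ to $0$, one of the following holds.*

*(H1) For some $\alpha_i>0$, $F_i^*(st)/F_i^*(t)\to s^{\alpha_i}$ as $t\downarrow0$, for all $s\in(0,1]$. The $\alpha_i$ take at least three values, and the smallest value is taken at most $n-k$ times.*

*(H2) In a right neighborhood of $0$, $F_i^*$ has a continuous derivative $f_i(1+2\beta_it+o(t))$, with $f_1,\dots,f_n$ positive and distinct. Moreover, either (a) $n\ge5$ and the points $(f_i,\beta_i)$ are not all on one line, or (b) $2k\ge n+2$ and $n-k$ is even.*

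*(H3) $2k\ge n+2$, and $x_i^*(t)=\lambda_it$ in a right neighborhood of $0$, with $\lambda_1,\dots,\lambda_n$ positive and distinct.*

Condition (H) concerns only the true parameter and is not imposed on its competitors in $\Theta$. Two cases are considered.

**Case 1 (known dependence).** $\mathcal M=\{\mu^*\}$ and $2\le k\le n$.

**Case 2 (unknown dependence).** $\mathcal M$ is any class as above, $3\le k\le n-1$, and (H) holds.

**Theorem 2.2.** *In either case, if $\theta\in\Theta$ generates the functions $G_A^*$ on $(t_0,T)$, then $\mu=\mu^*$ and $F=F^*$ on $(-\infty,T^*)$.*

In Case 2, neither the restriction on $k$ nor heterogeneity can simply be dropped.

**Proposition 2.3.**

*(i) Let $k=n$ and $\mu^*\ne\delta_1$. Then an independent model with different marginals generates the same $G^*$.*

*(ii) Let $k=2<n$. Every independent model on $[0,1]$ with marginals close enough to the uniform one in $C^1[0,1]$ has the same $G^*$ as a model with a two-point frailty and different marginals.*

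*(iii) If $F_1^*=\dots=F_n^*$, then every $\mu\in\mathcal M$ is compatible with $G^*$.*

For $n\ge5$, parts (i) and (ii) include marginals that satisfy (H2).

## 3 Sieve estimation

### 3.1 Operator B

For $\theta\in\Theta$ define $B(\theta)_A(t)=P_\theta(Z\le t,D=A)$, so that $B(\theta^*)=G^*$.

**Proposition 3.1.** *Let $\theta_q\in\Theta$. If $\mu_q\to\mu^*$ weakly and $F_q\to F^*$ pointwise on $(-\infty,T)$, then $B(\theta_q)\to G^*$ uniformly.*

The set $\mathcal F$ is not compact in the uniform metric. The inverse problem is nevertheless well posed.

**Proposition 3.2.** *In Case 1 or Case 2, let $\theta_q\in\Theta$ satisfy $B(\theta_q)\to G^*$ pointwise on $(t_0,T)$. Then $\mu_q\to\mu^*$ weakly, and $F_q\to F^*$ uniformly on $(-\infty,t]$ for every $t<T^*$.*

### 3.2 Estimator

Let $(z_j,D_j)$, $j=1,\dots,N$, be independent observations. With $\|\cdot\|$ the Euclidean norm, put
$$\widehat G_{N,A}(t)=\frac1N\sum_{j=1}^N1\{z_j\le t,D_j=A\},\qquad \widehat Q_N(\theta)=\frac1N\sum_{j=1}^N\big\|\widehat G_N(z_j)-B(\theta)(z_j)\big\|^2 .$$
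Choose sieves $\Theta_N\subset\Theta$ with the following property.

**Condition (S).** *There are $\theta_N\in\Theta_N$ with $\mu_N\to\mu^*$ weakly and $F_N\to F^*$ pointwise on $(-\infty,T)$.*

For example, let $\mu$ range over finite nets of $\mathcal M$ with mesh tending to zero, and let
$$F_i(t)=\sum_{l=0}^m a_{il}\binom ml\Lambda(t)^l(1-\Lambda(t))^{m-l},\qquad 0=a_{i0}\le\dots\le a_{im}\le1,$$
where $\Lambda$ is the logistic distribution function. By Bernstein's theorem, (S) holds for every $\theta^*$ if $m=m(N)\to\infty$, at any speed.

The estimator $\widehat\theta_N=(\widehat\mu_N,\widehat F_N)$ is any point of $\Theta_N$ with $\widehat Q_N(\widehat\theta_N)\le\inf_{\Theta_N}\widehat Q_N+1/N$.

Without an envelope, the estimate for a component that can outlive $T$ may rise sharply near $T$ at almost no cost in fit. To control this, define the cap
$$c_{N,i}=\inf\Big\{F_i\big(\max_jz_j\big):\theta\in\Theta,\ \widehat Q_N(\theta)\le N^{-1/2}\Big\},\qquad\inf\emptyset=1.$$

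**Theorem 3.3.** *Assume (A) and (S). In Case 1 and in Case 2, the following hold with probability one.*

*(a) $\widehat\mu_N\to\mu^*$ weakly, and the estimated copula converges uniformly to the true one.*

*(b) $\sup_{s\le t}|\widehat F_N(s)-F^*(s)|\to0$ for every $t<T^*$.*

*(c) Suppose $T^*=T$, as is the case when $2k\ge n+1$ or the lifetimes are independent. Then, for every $i$,*
$$\sup_{s\le T}\big|\min\{\widehat F_{N,i}(s),c_{N,i}\}-F_i^*(s)\big|\to0 .$$
*The cap can be omitted if $F_i^*(T)=1$. It can also be omitted if $T<\infty$ and the marginals in $\bigcup_N\Theta_N$ are equicontinuous at $T$.*

To recover Theorem 3.5 of Komarova (2017), take $\mathcal M=\{\delta_1\}$ and her sieves, extended by constants outside $[t_0,T]$. Her approximation condition implies (S). Her envelope implies equicontinuity, so no cap is needed.

## 4 Examples

**Scenario 1.** Take a 3-out-of-4 system with $F_i^*(t)=t^i$ on $[0,1]$. Condition (C4) of Komarova (2017) fails, since its integrand for the set $\{1,2\}$ is at least $t^{-7}\cdot3t^2\cdot t^3=3t^{-2}$. Her theorem therefore does not apply even under independence. Here (H1) holds and $2k\ge n+1$. By Theorem 3.3, the whole joint distribution is estimated consistently for any unknown $\mu^*\in\mathcal M(a)$.

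**Scenario 2.** Given $W$, let the lifetimes be exponential with distinct rates $W\lambda_i$, as in the common-environment model of Lindley and Singpurwalla (1986). If $n/2+1\le k\le n-1$ and $\mu^*\in\mathcal M(a)$, then (H3) holds and the whole joint distribution is again estimated consistently. The estimator does not use the exponential form.

## 5 Appendix

Since $1\le r\le n-1$, the *incidence matrix*, which maps $v$ to $(v_{[A]})_{A\in\mathcal A}$, is injective. Indeed, if all $v_{[A]}$ vanish, exchanging one index shows that all $v_i$ are equal, hence zero.

Below, $x$, $\psi$ and $P_{Ai}$ refer to $\theta^*$. Let $\nu(dw)=w^r\mu^*(dw)$. This is a probability law; denote its mean by $\nu_1$ and its Laplace transform by $\chi$. The function $\chi$ is analytic near $0$, and its Taylor series there determines $\mu^*$. The objects of a competing parameter carry a tilde, except that I write $y$ for $\tilde x$. The variables $U,U_1,U_2,\dots$ are independent and uniform on $[0,1]$.

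From $1-e^{-z}=zEe^{-z(1-U)}$ we get, for $i\in A$ and finite $x$,
$$P_{Ai}(x)=x^{A\setminus i}\,E\chi\Big(|x|-\sum_{l\in A\setminus i}x_lU_l\Big).\tag{5.1}$$

**Proof of Lemma 2.1.** By (5.1), the matrix $(x_iP_{Ai}(x)/x^A)$ tends to the incidence matrix as $t\downarrow t_0$. Hence $T^*>t_0$.

Fix $t\in(t_0,T)$, and let $I=I(t)$ have $n'$ elements. Then $n'\ge k$. The nonzero rows are those with $A=I^c\cup A'$, where $A'\subset I$ has $r'=n'-k+1$ elements, and $1\le r'\le n'-1$. Among the columns in $I$, such a row is positive on $A'$ and zero elsewhere.

If $\mu^*=\delta_1$, the positive entries have the form $c_A/(e^{x_i}-1)$. The matrix is then an incidence matrix with rescaled rows and columns, so it has full column rank.

If $2k\ge n+1$, then $r'\le\lceil n'/2\rceil$. Let $0\ne v\in\mathbb R^I$. After a change of sign, $v$ has at least as many positive entries as negative ones. It then has a positive entry and at least $r'$ nonnegative entries. So some row has a positive inner product with $v$. ∎

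Two lemmas prepare the proof of Theorem 2.2. The first allows jumps, and lifetimes equal to $\pm\infty$, in the model (2.1).

**Lemma 5.1.** *Let $\tilde\mu\in\mathcal M$, and let $\tilde F_i:\mathbb R\to[0,1]$ be nondecreasing and right-continuous. If this model generates $G^*$ on $(t_0,T)$, then $y_i(t)>0$ for $t>t_0$, and $y_i(t)\to0$ as $t\downarrow t_0$.*

*Proof.* The event $\{Z\le t,D=A\}$ occurs if exactly the components in $A$ have failed by $t$. It implies that all of them have failed by $t$. Since $ze^{-z}\le1-e^{-z}\le z$,
$$x^A\chi(|x|)\le G_A^*\le x^A$$
wherever $x$ is finite. The same holds with $y$ and $\tilde\chi$.

In particular $G_A^*>0$ on $(t_0,T)$, which forces $y_i>0$ there. Taking $A\not\ni i$ shows that in the competing model $X_i>Z>t_0$ with positive probability. So $y_i$ is bounded near $t_0$. The two pairs of inequalities now show that each $\log(y^A/x^A)$ is bounded near $t_0$. By injectivity, so is each $\log(y_i/x_i)$. Finally, $x_i\to0$. ∎

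For $t$ slightly above $t_0$, let $S_i$ be independent with distribution functions $x_i(s)/x_i(t)$, $s\le t$. Put
$$Y_A=\sum_{i\in A}x_i(S_i)+x_{[A^c]}\big(\max_{i\in A}S_i\big)\in[0,|x(t)|].$$
Integrating over $W$ and the failure times of the components in $A$ gives
$$G_A^*(t)=x^A(t)\,E\chi(Y_A).\tag{5.2}$$

**Lemma 5.2.** *Let $\tilde\theta\in\Theta$ generate $G^*$ on $(t_0,T)$, and put $u_i=\log(y_i/x_i)$. If $\tilde\mu=\mu^*$, then $u=0$ in a right neighborhood of $t_0$. Otherwise $\tilde\chi(s)-\chi(s)=d\,s^j+O(s^{j+1})$ for some $d\neq0$ and integer $j\ge1$, and as $t\downarrow t_0$,*
$$u_{[A]}(t)=-d\,EY_A^j+O(|x(t)|^{j+1}).\tag{5.3}$$

*Proof.* By (5.2),
$$u_{[A]}(t)=\log E\chi(Y_A)-\log E\tilde\chi(\tilde Y_A).\tag{5.4}$$
By Lemma 5.1 the right side tends to zero. Hence $\rho(t)=\sup_{t_0<s\le t}\max_i|u_i(s)|\to0$. Take $t$ with $\rho=\rho(t)\le1$ and $|x|=|x(t)|\le1$. Then $|y(s)-x(s)|\le2\rho|x|$ for $s\le t$.

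Fix $w>0$, let $\varphi(z)=(1-e^{-z})/z$, and for $s\le t$ define
$$H(s)=\frac{x^A(s)}{x^A(t)}\prod_{i\in A}\varphi(wx_i(s)),\qquad K(s)=1-e^{-wx_{[A^c]}(s)}.$$
Both functions are continuous, nondecreasing and vanish at $t_0$. Also $H\le1$, $K\le w|x|$, and
$$Ee^{-wY_A}=H(t)-\int_{t_0}^tK\,dH.$$
On $[0,\infty)$, the functions $\varphi(z)$ and $e^{-z}$ are 1-Lipschitz with values in $[0,1]$. Therefore
$$|\tilde H(t)-H(t)|\le2w\rho|x|,\quad\sup|\tilde K-K|\le2w\rho|x|,\quad\sup|\tilde H-H|\le2(r+w)\rho .$$
Integration by parts bounds $|\int K\,d(\tilde H-H)|$ by $2K(t)\sup|\tilde H-H|$. Thus
$$|Ee^{-w\tilde Y_A}-Ee^{-wY_A}|\le4w(1+r+w)\rho|x|.$$
Integrating against $\tilde\nu$ gives $E\tilde\chi(\tilde Y_A)=E\tilde\chi(Y_A)+O(\rho|x|)$.

If $\tilde\mu=\mu^*$, then (5.4), injectivity and the monotonicity of $\rho$ and $|x|$ give $\rho=O(\rho|x|)$. So $\rho=0$ near $t_0$.

Otherwise $d$ and $j$ exist by analyticity, and (5.4) becomes
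$$u_{[A]}=-d\,EY_A^j+O(|x|^{j+1}+\rho|x|).$$
In the same way this gives $\rho=O(|x|^j+\rho|x|)$. Hence $\rho=O(|x|^j)$, and (5.3) follows. ∎

**Proof of Theorem 2.2.** Let $\tilde\theta$ generate $G^*$ on $(t_0,T)$. Steps 1–5 show that $\tilde\mu=\mu^*$ in Case 2, where $2\le r\le n-2$. Suppose not, take $d$ and $j$ from Lemma 5.2, and use the time scale of (H).

Take $m$ disjoint ordered pairs of indices $e_1,\dots,e_m$ and a set $R$ of $r-m$ further indices. This is possible when $m\le\min(r,n-r)$. For a function $f$ on $\mathcal A$, let $\nabla_mf$ be the signed sum of $f(A)$ over the $2^m$ sets that consist of $R$ and one index from each pair. Each choice of a second index contributes a factor $-1$. Since $\nabla_2u_{[A]}=0$, (5.3) implies
$$\nabla_2\,EY_A^j=o(|x(t)|^j)\tag{5.5}$$
for every choice of the pairs and of $R$.

*Step 1: (H1).* Since $x_i\sim F_i^*/EW$, the function $x_i$ is regularly varying at $0$ with index $\alpha_i$. Let $\alpha=\min_i\alpha_i$ and $I_0=\{i:\alpha_i=\alpha\}$. Along some sequence $t\downarrow0$, $x(t)/|x(t)|$ converges to a probability vector $\pi$, which is supported on $I_0$. Then $x_i(st)/|x(t)|\to\pi_is^\alpha$ uniformly in $s\in[0,1]$, and $S_i/t$ converges in law to $\zeta_i=U_i^{1/\alpha_i}$. So the bounded variable $Y_A/|x(t)|$ converges in law to
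$$Y_A^0=\sum_{i\in A}\pi_i\zeta_i^\alpha+\pi_{[A^c]}\max_{i\in A}\zeta_i^\alpha .$$

Label the components so that $\pi_1>0$ and $\alpha<\alpha_2<\alpha_3$. The set $I_0$ has at most $r-1$ elements and $n\ge r+2$. So there is a set $R\supset I_0\setminus\{1\}$ of size $r-2$ that avoids $1,2,3$ and one more index, labelled $4$.

For $A=R\cup\{1,2\}$ and $A=R\cup\{1,3\}$ we have $\pi_{[A^c]}=0$, and the two variables $Y_A^0$ coincide. For $A=R\cup\{4,2\}$ and $A=R\cup\{4,3\}$ we have $\pi_{[A^c]}=\pi_1>0$. Generate $\zeta_2$ and $\zeta_3$ from the same uniform variable. Then the second of these $Y_A^0$ is at least the first, and exceeds it with positive probability. Hence $\nabla_2E(Y_A^0)^j\ne0$ for the pairs $(1,4)$ and $(2,3)$. This contradicts (5.5).

*Step 2: leading terms under (H2) or (H3).* In both cases
$$x_i'(t)=\lambda_i(1+2b_it+o(t)),$$
with distinct $\lambda_i>0$. Under (H3), $b=0$. Under (H2), expanding $\psi^{-1}$ gives $\lambda_i=f_i/EW$ and $b_i=\beta_i+cf_i$, with $c$ independent of $i$.

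For a pair $e=(i,i')$ write $v_e=v_i-v_{i'}$, and let $\sigma_e=b_e/\lambda_e$. Under (H2)(a), the slopes $\sigma_e$ are not all equal.

With $L=|\lambda|$ and $\bar U=\max_{l\le r}U_l$, we have $t^{-j}EY_A^j\to p((\lambda_i)_{i\in A})$, where
$$p(z_1,\dots,z_r)=E\Big[L\bar U-\sum_lz_l(\bar U-U_l)\Big]^j .$$
The bracket is almost surely positive on the convex set $\{z\ge0,\ |z|\le L\}$. If $r\ge3$, then $(\bar U-U_1)(\bar U-U_2)>0$ with positive probability. So for $r\ge3$ and $j\ge2$ we have $\partial_1\partial_2p>0$ on that set. Since the $\lambda_i$ are distinct, this contradicts (5.5). Therefore $j=1$ or $r=2$.

By (5.3), $u(t)/t^j$ tends to the vector $\xi$ determined by $\xi_{[A]}=-d\,p((\lambda_i)_{i\in A})$. If $j=1$, put $\Delta=\tilde\nu_1-\nu_1=-d$. Since $E\bar U=r/(r+1)$,
$$\xi_e=\gamma\lambda_e,\qquad\gamma=-\frac{(r-1)\Delta}{2(r+1)}\ne0 .\tag{5.6}$$
If $r=2$, splitting according to which of $U_1,U_2$ is larger gives
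$$\xi_i=-\frac d{j+2}\,E(L-\lambda_iU)^j,\tag{5.7}$$
which is strictly monotone in $\lambda_i$.

*Step 3: differentiability of $y$.* Put $h_i=x_i'/\lambda_i$ and
$$\Pi_{Ai}=\frac{P_{Ai}(x)}{\lambda^{A\setminus i}\,t^{r-1}},\qquad\tilde\Pi_{Ai}=\frac{\tilde P_{Ai}(y)}{\lambda^{A\setminus i}\,t^{r-1}}.$$
Step 2 gives $y_i-x_i=\lambda_i\xi_it^{j+1}+o(t^{j+1})$. By (5.1), both matrices tend to the incidence matrix, and $(\tilde\Pi-\Pi)/t^j$ has a finite limit. So $\tilde\Pi$ has a bounded continuous left inverse for small $t>0$.

Equation (2.2) for the two models reads
$$\sum_i\tilde\Pi_{Ai}\,dy_i/\lambda_i=(\Pi h)_A\,dt .$$
Hence $y$ is continuously differentiable for small $t>0$. With $\tilde h_i=y_i'/\lambda_i$ we get $\tilde\Pi(\tilde h-h)=(\Pi-\tilde\Pi)h$, so $(\tilde h-h)/t^j$ converges. Integration identifies the limit:
$$\tilde h-h=(j+1)\,\xi\,t^j+o(t^j).\tag{5.8}$$

The next two steps use the following fact.

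(∗) *Let $n\ge5$, and let $\eta$ be a function on unordered pairs. If $\eta_e+\eta_{e'}$ has the same value for all disjoint $e,e'$, then $\eta$ is constant.*

Indeed, two intersecting pairs are both disjoint from some third pair, so their values agree. Any two disjoint pairs intersect a common pair.

*Step 4: $j=1$.* By (5.8), $y'$ has the same expansion as $x'$, with $\tilde b=b+\xi$. By (5.6), $\tilde\sigma_e=\sigma_e+\gamma$.

For triples $\omega_l=(h_l,g_l,z_l)$ define
$$\Phi_s(\omega_1,\dots,\omega_r)=\int e^{-sw}\sum_{i=1}^rh_i\prod_{l\ne i}\big(g_l\,Ee^{wz_lU}\big)\,\nu(dw).$$
This function is symmetric in the $\omega_l$, and is smooth near $s=0$, $\omega_l=(1,1,0)$. By (2.2) and (5.1),
$$\frac{(G_A^*)'(t)}{\lambda^At^{r-1}}=\Phi_{|x(t)|}\big((\omega_i(t))_{i\in A}\big),\tag{5.9}$$
where
$$\omega_i(t)=\Big(\frac{x_i'}{\lambda_i},\frac{x_i}{\lambda_it},x_i\Big)=(1,1,0)+t(2b_i,b_i,\lambda_i)+o(t).$$

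Apply $\nabla_m$ to (5.9). The result is the integral over $[0,1]^m$ of a mixed derivative of $\Phi$, taken once in each of $m$ arguments, in the directions $t\lambda_{e_l}(2\sigma_{e_l},\sigma_{e_l},1)+o(t)$. At the base point, differentiating the $i$-th summand in argument $l$ along $(2\sigma,\sigma,1)$ produces the factor $2\sigma$ if $l=i$, and $\sigma+w/2$ otherwise.

Let $V>0$ be such that $2V$ has law $\nu$. Then $\nabla_m$ of (5.9) equals $t^m\big(J_m\prod_l\lambda_{e_l}+o(1)\big)$, where
$$J_m=E\Big[(r-m)\prod_{l=1}^m(\sigma_{e_l}+V)+\sum_{i=1}^m2\sigma_{e_i}\prod_{l\le m,\,l\ne i}(\sigma_{e_l}+V)\Big].$$
The left side of (5.9) is common to both models, so $\tilde J_m=J_m$.

Under (H2)(a), use
$$J_2=(r+2)\sigma_{e_1}\sigma_{e_2}+\frac{r\nu_1}2(\sigma_{e_1}+\sigma_{e_2})+(r-2)EV^2 .$$
Since $(r+2)\gamma+r\Delta/2=\Delta/(r+1)$, we obtain
$$0=\tilde J_2-J_2=\frac{\Delta}{r+1}(\sigma_{e_1}+\sigma_{e_2})+c',$$
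where $c'$ does not depend on the pairs. By (∗) all slopes are equal, a contradiction.

Under (H2)(b), $r\ge3$ is odd and $n\ge2r\ge6$, so the same argument shows that all slopes have one value $\sigma$. Under (H3) this holds with $\sigma=0$, and again $n\ge2r$. In both cases every $m\le r$ is available. With $J_0=r$, the binomial theorem gives
$$\sum_{m=0}^r\binom rmJ_m\,s^{r-m}=r(s+2\sigma)E(s+\sigma+V)^{r-1}.$$
Hence, for all real $s$,
$$(s+2\sigma)E(s+\sigma+V)^{r-1}=(s+2\sigma+2\gamma)E(s+\sigma+\gamma+\tilde V)^{r-1}.$$

If $r$ is odd, the left side changes sign exactly at $-2\sigma$, and the right side exactly at $-2\sigma-2\gamma$. This contradicts $\gamma\ne0$.

If $\sigma=0$, setting $s=0$ gives $E(\gamma+\tilde V)^{r-1}=0$, so $\gamma<0$. At $s=-2\gamma>0$ the left side is then positive and the right side is zero, again a contradiction.

*Step 5: $r=2$ and $j\ge2$.* Here (H2)(a) or (H3) holds. By (5.1), the entry $\Pi_{\{i,l\},i}$ depends only on $l$. Call it $\kappa_l$. Then
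$$\kappa_l=1+(b_l+\nu_1\lambda_l/2-\nu_1L)t+o(t),$$
and (2.2) gives
$$h_i\kappa_l+h_l\kappa_i=\tilde h_i\tilde\kappa_l+\tilde h_l\tilde\kappa_i,\qquad i\ne l.\tag{5.10}$$
By Step 3, $(\tilde\kappa-\kappa)/t^j$ converges. Comparing terms of order $t^j$ in (5.10), and using (5.8) and injectivity, shows that its limit is $-(j+1)\xi$.

For disjoint pairs $e,e'$, applying $\nabla_2$ to (5.10) gives
$$h_e\kappa_{e'}+h_{e'}\kappa_e=\tilde h_e\tilde\kappa_{e'}+\tilde h_{e'}\tilde\kappa_e .$$
Here $h_e=2\sigma_e\lambda_et+o(t)$ and $\kappa_e=(\sigma_e+\nu_1/2)\lambda_et+o(t)$. Because $2j>j+1$, the terms of order $t^{j+1}$ yield
$$\eta_e+\eta_{e'}=0,\qquad\text{where }\ \eta_e=(\nu_1/2-\sigma_e)\,\lambda_e/\xi_e .$$
By (5.7), the ratios $\lambda_e/\xi_e$ are well defined, nonzero and of one sign. Under (H3), $\sigma_e=0$, so this equation is impossible. Under (H2)(a), fact (∗) gives $\eta=0$. All slopes then equal $\nu_1/2$, which is also impossible. Thus $\tilde\mu=\mu^*$.

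*Step 6: continuation.* Now $\tilde\mu=\mu^*$ in both cases. Return to the original time scale, and let $\tau$ be the supremum of the $t<T^*$ such that $\tilde F=F^*$ on $(-\infty,t]$. By Lemmas 5.1 and 5.2, $\tau>t_0$.

Suppose $\tau<T^*$. By continuity, $y(\tau)=x(\tau)$. Coordinates outside $I=I(\tau)$ stay infinite in both models, so restrict vectors and columns to $I$. On a short interval $[\tau,t]$, both $x$ and $y$ are finite and close to $x(\tau)$. Near that point the matrix $P=(P_{Ai})$ is Lipschitz and has a bounded continuous left inverse $P^+$. By (2.2),
$$d(y-x)=P^+(y)\,\big(P(x)-P(y)\big)\,dx .$$
Therefore, for a constant $C$,
$$\sup_{[\tau,t]}|y-x|\le C\,|x(t)-x(\tau)|\,\sup_{[\tau,t]}|y-x| .$$
For $t$ close to $\tau$ this forces $y=x$ on $[\tau,t]$, contrary to the definition of $\tau$. ∎

**Proof of Proposition 2.3.** (i) This is the construction of Tsiatis (1975). For $r=1$ and $t<T$ we have $dG^*_{\{i\}}=-\psi'(|x|)\,dx_i$. Let $\ell=-\psi'/\psi$. Take independent lifetimes with cumulative hazards $y_i=\int\ell(|x|)\,dx_i$, held constant after $T$. Then $e^{-|y|}=\psi(|x|)$, so $e^{-|y|}dy_i=dG^*_{\{i\}}$. The true marginal cumulative hazard is $\int\ell(x_i)\,dx_i$. It exceeds $y_i$ on $(t_0,T)$, because $\ell$ is strictly decreasing when $W$ is not degenerate.

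(ii) Let $W$ equal $1$ or $2$ with probabilities $1-\varepsilon$ and $\varepsilon$. Rescaling $W$ to have $EW^r=1$ does not change the copula. Let $\mathcal X=\{v\in C^1[0,1]^n:v(0)=v(1)=0\}$, and let $p_i(t)=t+v_i(t)$ be the distribution function of $X_i$ given $W=1$. The sub-density of $Z$ with survivor $l$ is
$$g_l=(1-\varepsilon)(1-p_l)\Big(\prod_{i\ne l}p_i\Big)'+\varepsilon(1-p_l)^2\Big(\prod_{i\ne l}p_i(2-p_i)\Big)' .$$
Put $\Psi(\varepsilon,v)=\big(g_l/(t^{n-2}(1-t))\big)_l$. The functions $p_i/t$ and $(1-p_i)/(1-t)$ in $C[0,1]$ depend continuously and affinely on $v$. So $\Psi$ is a smooth map from $\mathbb R\times\mathcal X$ to $C[0,1]^n$. The identity
$$\sum_l(1-p_l)\Big(\prod_{i\ne l}p_i\Big)'=\Big(\sum_l\prod_{i\ne l}p_i-(n-1)\prod_ip_i\Big)',$$
applied to $p_i$ and to $p_i(2-p_i)$, shows that $\Psi$ takes values in the affine hyperplane $\{f:\sum_l\int_0^1t^{n-2}(1-t)f_l\,dt=1\}$.

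The derivative of $\Psi$ in $v$ at $(0,0)$ maps $v$ to
$$f_l=\sum_{i\ne l}\Big(v_i'+\frac{n-2}t\,v_i\Big)-\frac{n-1}{1-t}\,v_l .$$
It preserves the splitting into vectors with equal coordinates and vectors with zero sum. On these two parts, the only bounded solutions are, respectively,
$$v_l=\frac{\int_0^ts^{n-2}(1-s)f_l\,ds}{(n-1)t^{n-2}(1-t)},\qquad v_l=-\frac{(1-t)^{n-1}}{t^{n-2}}\int_0^t\frac{s^{n-2}f_l}{(1-s)^{n-1}}\,ds .$$
For $f$ tangent to the hyperplane, the first numerator vanishes at $t=1$. In both formulas $v_l/t$ has a finite limit at $0$, and $v_l/(1-t)$ has one at $1$; for the second formula this uses $n\ge3$. The differential equation then shows that $v\in\mathcal X$. So the derivative is an isomorphism onto the tangent space.

By the implicit function theorem, for all small $v^*$ and $\varepsilon>0$ there is a small $v$ with $\Psi(\varepsilon,v)=\Psi(0,v^*)$. Since $v$ is small, each $p_i$ is increasing. Evaluation at $t=0$ gives $(EW^{n-1})^{1/(n-1)}p_i'(0)=(F_i^*)'(0)$. The new marginal density at $0$ is $p_i'(0)EW$, which is strictly smaller by Jensen's inequality.

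(iii) With identical marginals, $D$ is uniform on $\mathcal A$ and independent of $Z$. For each $\mu$, $P(Z\le t)$ is the image of $F_1(t)$ under a continuous increasing bijection of $[0,1]$. Inverting this bijection gives a common marginal that reproduces the law of $Z$. ∎

**A coupling.** Take any sequence $\theta_q\in\Theta$. By compactness of $\mathcal M$ and Helly's theorem, along a subsequence $\mu_q\to\tilde\mu\in\mathcal M$, and $F_{q,i}\to\tilde F_i$ at the continuity points of a nondecreasing right-continuous $\tilde F_i$. Choose $W_q\to\tilde W$ almost surely with laws $\mu_q$ and $\tilde\mu$, and independent standard exponential variables $\mathcal E_i$. Put
$$\Upsilon_{q,i}=1-\psi_q(\mathcal E_i/W_q),\qquad X_{q,i}=\inf\{t:F_{q,i}(t)\ge\Upsilon_{q,i}\},$$
and define $\tilde\Upsilon_i$ and $\tilde X_i$ likewise. These lifetimes satisfy (2.1).

Since $\psi_q\to\tilde\psi$ uniformly, $\Upsilon_q\to\tilde\Upsilon$ almost surely. In particular the copulas converge uniformly. Each $\tilde\Upsilon_i$ is uniform, so it almost surely avoids the countably many levels at which $\tilde F_i$ is flat. At every continuity point $t\ne\tilde X_i$, the difference $F_{q,i}(t)-\Upsilon_{q,i}$ then eventually has the sign of $t-\tilde X_i$. Hence $X_q\to\tilde X$ in $[-\infty,\infty]^n$ and $Z_q\to\tilde Z$ almost surely. Moreover, $D_q=\tilde D$ eventually whenever no two $\tilde X_i$ equal $\tilde Z$.

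**Proof of Proposition 3.1.** Apply the coupling to any subsequence. Here $\tilde\mu=\mu^*$ and $\tilde F=F^*$ below $T$. Under $\theta^*$, almost surely $Z<T$ and there are no ties. So $(Z_q,D_q)\to(\tilde Z,\tilde D)$ almost surely, and the limit has sub-distribution functions $G_A^*$. These are continuous, so the convergence of the sub-distribution functions is uniform. ∎

**Proof of Proposition 3.2.** Apply the coupling to any subsequence. The function $\bar G=\sum_AG_A^*$ is continuous, lies in $(0,1)$ on $(t_0,T)$, and tends to $0$ and $1$ at the two ends. Hence $\tilde Z$ has distribution function $\bar G$. For $i\in A$ we have $F_{q,i}\ge B(\theta_q)_A$. Since $G_A^*>0$ on $(t_0,T)$, every $\tilde F_i$ is positive there.

Suppose that $\tilde F_i$ jumps at some $t\in(t_0,T)$. Since $\bar G(t)<1$, at most $r-1$ components have $\tilde F_l(t)=1$. Choose a set $R\not\ni i$ of size $r-1$ that contains all such $l\ne i$. Consider the event that $\tilde X_i=t$, that $\tilde X_l\le t$ for $l\in R$, and that all other lifetimes exceed $t$. It has positive probability given $\tilde W$, and it implies $\tilde Z=t$. This contradicts the continuity of $\bar G$.

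So $\tilde F$ is continuous on $(t_0,T)$, and almost surely there is no tie at $\tilde Z$. Therefore the limit model generates $G^*$ on $(t_0,T)$. By Lemma 5.1, $\tilde F(t)\to0$ as $t\downarrow t_0$. If $T<\infty$, replace $\tilde F$ on $[T,\infty)$ by $\tilde F(T-)$, which does not affect the observables before $T$. Now $\tilde F\in\mathcal F$, and Theorem 2.2 gives $\tilde\mu=\mu^*$ and $\tilde F=F^*$ below $T^*$.

The subsequence was arbitrary, so the whole sequence converges. Monotonicity and the continuity of $F^*$ make the convergence uniform on $(-\infty,t]$ for $t<T^*$. ∎

**Proof of Theorem 3.3.** Apply the Dvoretzky–Kiefer–Wolfowitz inequality to the variable that equals $Z$ on $\{D=A\}$ and $+\infty$ elsewhere. It gives $P(\sup|\widehat G_{N,A}-G_A^*|>\varepsilon)\le2e^{-2N\varepsilon^2}$. By the Borel–Cantelli lemma, with probability one
$$\sup_t\|\widehat G_N(t)-G^*(t)\|^2=O(N^{-1}\log N).\tag{5.11}$$
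The rest of the proof is deterministic on this event.

*Claim.* If $\theta_N'\in\Theta$ and $\widehat Q_N(\theta_N')\to0$, then $\theta_N'$ satisfies the conclusions of Proposition 3.2.

By (5.11), the sample average of $\|B(\theta_N')(z_j)-G^*(z_j)\|^2$ tends to zero. Fix $t\in(t_0,T)$ and a small $\varepsilon>0$. The interval $\{s:\bar G(t)<\bar G(s)<\bar G(t)+\varepsilon\}$ eventually contains at least $\varepsilon N/2$ observations. For large $N$, one of them, $z$, satisfies $\|B(\theta_N')(z)-G^*(z)\|\le\varepsilon$. Then
$$B(\theta_N')_A(t)\le B(\theta_N')_A(z)\le G_A^*(z)+\varepsilon\le G_A^*(t)+2\varepsilon .$$
An interval to the left of $t$ gives the matching lower bound. So $B(\theta_N')\to G^*$ pointwise on $(t_0,T)$, and Proposition 3.2 proves the claim.

By (S), Proposition 3.1 and (5.11),
$$\widehat Q_N(\widehat\theta_N)\le\widehat Q_N(\theta_N)+1/N\to0 .$$
The claim gives (a) and (b), with the convergence of the copulas supplied by the coupling.

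For (c), note that $\widehat Q_N(\theta^*)\le N^{-1/2}$ for large $N$, so $c_{N,i}\le F_i^*(T)$. Choose $\theta_N'$ that attains the infimum defining $c_{N,i}$ to within $1/N$. Since $\max_jz_j\to T$, the claim gives $\liminf c_{N,i}\ge F_i^*(t)$ for every $t<T$. Hence $c_{N,i}\to F_i^*(T)$.

Fix $t<T$. The capped estimate converges uniformly to $F_i^*$ on $(-\infty,t]$. Between $t$ and $T$ it lies between its value at $t$ and $F_i^*(T)$. So the upper limit of its maximal error is at most $F_i^*(T)-F_i^*(t)$, which tends to zero as $t\uparrow T$.

The cap was used only to bound the estimate by $F_i^*(T)+o(1)$ up to $T$. This bound is automatic if $F_i^*(T)=1$. Under equicontinuity at $T$ it follows from (b). ∎
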